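# SHAR: Optimal Error Exponents for Best Arm Identification under a Regret Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Best Arm Identification (BAI) in a live system is limited both by a horizon $T$ and by a budget $B$ on the realized regret against a baseline. Nouli, Sentenac and Schiffer (2026) bounded the error probability in this model and left its intrinsic complexity open. We first show that rationing regret by arm gives an error exponent of order $\min(T/H_T,B/H_B)/\log K$, where $H_T=\max_k k/\Delta_k^2$ and $H_B=\max_k k/\Delta_k$. This improves their bound on every instance, removes its hypothesis, and is minimax optimal up to a universal constant. We then determine the optimal exponent of individual instances, including the effect of replenishment, up to logarithmic factors. One algorithm attains it without tuning. The lower bound covers every Bernoulli instance with means in $[1/4,3/4]$, even for policies that know the means up to relabeling.

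## 1 Introduction

An experiment that runs against an incumbent system may have to stop once its cumulative loss passes a threshold. Nouli, Sentenac and Schiffer (2026), henceforth NSS, model this as BAI under a pathwise regret budget. Their algorithm, SHPRR, runs Sequential Halving (SH) with round-robin sampling and one regret quota per phase.

Their main theorem leaves room for improvement in three ways. Its exponent loses three factors of $\log K$ in the horizon term. Its regret term can be quadratic in the gaps, although rejecting an arm with gap $\Delta$ takes about $1/\Delta^2$ pulls of expected cost at most $\Delta$. Finally, it does not depend on the baseline, so it cannot reflect the budget earned by arms above the baseline. NSS point to this replenishment as the obstacle to a lower bound.

Our contributions address all three points. We introduce Sequential Halving with Arm-wise Rationing (SHAR), whose guarantee dominates that of NSS for every instance and every allocation of the budget across phases (Theorem 1). Its exponent is minimax optimal, including the factor $\log K$ (Theorem 2).

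We then define an explicit quantity $\Gamma$ that accounts for replenishment. No policy has exponent above $O(\Gamma\log K)$ on all relabelings of a Bernoulli instance with means in $[1/4,3/4]$ (Theorem 3). SHAR preceded by a financing stage attains $\Gamma$ up to a nearly logarithmic factor (Theorem 4), and some loss of this kind is unavoidable (Theorem 5).

## 2 Related Work

*Elimination Methods and Lower Bounds:* SH and its analysis by Markov's inequality are due to Karnin et al. (2013). Carpentier and Locatelli (2016) showed that a factor $\log K$ is necessary under a pull budget, and Theorem 2 adapts their construction. Audibert et al. (2010) proved a lower bound over relabelings by shifting means along a chain of arms. Lemma 4 develops this idea to hide many arms at once.

*BAI with Costs and Regret:* The closest work is NSS. It builds on Li and Cheung (2024), who treat nonnegative consumption; see also Li and Cheung (2026). Applied to the positive part of regret, with Bernoulli rewards and all means in $[1/4,3/4]$, their bounds give an exponent of order $\min(T,B)/(H_T\log K)$. Yang et al. (2026) show that a sum of inverse-gap type governs the *expected* regret of fixed-confidence BAI. Sampling an arm until it has lost a fixed amount is a form of inverse sampling (Sobel and Weiss 1969).

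*Replenishment and Ruin:* Conservative bandits (Wu et al. 2016) earn budget by playing the baseline, which is not available here. Riou et al. (2022) study ruin probabilities for bandits with signed rewards, with the goal of maximizing reward. Our financing stage restarts a sequential test on a random arm, as in the most biased coin problem (Chandrasekaran and Karp 2014; Jamieson et al. 2016). Its analysis uses Lundberg's classical ruin argument and line-crossing supermartingales (Howard et al. 2020).

## 3 Problem Setting

**Bandit model.** We use the model of NSS. There are $K\ge2$ arms with independent rewards in $[0,1]$ and means $\mu_1>\mu_2\ge\dots\ge\mu_K$, in an order unknown to the agent. The gaps are $\Delta_i=\mu_1-\mu_i$. The baseline mean $\mu_0\in[0,\mu_1]$ is known. A reward $r$ has *surplus* $X=r-\mu_0$, and arm $i$ has mean surplus $\theta_i=\mu_i-\mu_0$. Thus $\theta_1\ge0$.

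**Constraints and objective.** The realized regret after $t$ pulls is $\mathcal R_t=-\sum_{u\le t}X_u$. A policy is *feasible* if, almost surely, it makes at most $T$ pulls and keeps $\mathcal R_t\le B$ throughout, where $B>0$. It recommends an arm $\phi$, and its error is $\mathbb P(\phi\ne1)$. We allow randomized policies.

**Notation.** Write $x^-=\max(-x,0)$ and $Q=\lceil\log_2K\rceil$, and let $c,C$ denote positive universal constants. Define
$$H_T=\max_{k\ge2}\frac{k}{\Delta_k^2},\quad H_B=\max_{k\ge2}\frac{k}{\Delta_k},\quad \bar H_T=\sum_{k\ge2}\frac1{\Delta_k^2},\quad \bar H_B=\sum_{k\ge2}\frac1{\Delta_k}.$$
Since $k\le2(k-1)$, we have $H_T\le2\bar H_T$ and $H_B\le2\bar H_B$.

## 4 Structural Properties of the Regret Budget

**The existing guarantee.** Let phase $q$ of SH have $n_q=\lceil K/2^{q-1}\rceil$ arms and regret budget $B^{(q)}$, with $\sum_qB^{(q)}\le B$. For $K$ a power of two, NSS define
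$$\Gamma_{2,R}=\min_q\ \min\Big(\frac{T}{n_qQ},\frac{B^{(q)}}{6n_q\Delta_{2n_q}}\Big)\Delta_{n_q/4+1}^2,$$
with $\Delta_{2K}=1$ and with $n_q/4+1$ read as $2$ when $n_q=2$. Their Theorem 4.1 assumes $\Gamma_{2,R}\ge8\log(4e)Q^2$ and gives
$$\mathbb P(\phi\ne1)\le7Q^2\exp\big(-\Gamma_{2,R}/(8Q^2)\big).\tag{1}$$

**Rationing by arm.** With a shared quota, poor arms exhaust the budget before the close competitors are separated. Giving each arm its own account prevents this.

> **Algorithm 1 (SHAR).** Start with all arms active. For $q=1,\dots,Q$:
>
> 1. Set $t_q=\lfloor T/(n_qQ)\rfloor$ and $b_q=B^{(q)}/n_q-1$.
> 2. Pull each active arm while it has fewer than $t_q$ pulls in this phase and its own regret in this phase is at most $b_q$.
> 3. Let $\hat\theta_i$ be the average surplus of arm $i$ in this phase, or $0$ if it was not pulled. Keep the $\lceil n_q/2\rceil$ arms with the largest $\hat\theta_i$.
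>
> Return the remaining arm.

A pull adds at most $1$ to the regret. No arm therefore spends more than $B^{(q)}/n_q$ in phase $q$, and SHAR is feasible.

**Theorem 1.** *Let $k_q=\lfloor n_q/4\rfloor+2$. On every instance, SHAR satisfies*
$$\mathbb P(\phi\ne1)\le5Qe^{-E},\qquad E=\min_q\ \min\Big(\frac{T\Delta_{k_q}^2}{4n_qQ},\frac{B^{(q)}\Delta_{k_q}}{2n_q}\Big).$$
*In particular, for $B^{(q)}=B/Q$,*
$$\mathbb P(\phi\ne1)\le5Q\exp\Big(-\frac1{16Q}\min\Big(\frac T{H_T},\frac B{H_B}\Big)\Big).\tag{2}$$

Since $\Delta_{n_q/4+1}\le\min(\Delta_{k_q},\Delta_{2n_q})$, we have $E\ge\Gamma_{2,R}/4$. Theorem 1 thus multiplies the exponent of (1) by at least $2Q^2$, lowers the prefactor, and needs no hypothesis. It also makes the regret term linear in the gaps.

**Remark.** No analysis of SHPRR can give (2). Take Bernoulli arms, $\mu_0=1/2$ and surpluses $(0,0,0,-1/4)$. By Wald's identity, the first round-robin phase pulls each arm at most $4B+1$ times in expectation. One of the three tied arms is dropped with probability at least $1/3$. Lower the other two by $B^{-2/3}$. By Pinsker's inequality, SHPRR then errs with probability at least $1/3-O(B^{-1/6})$. On the same instance, (2) is at most $10e^{-cB^{1/3}}$ when $T\ge B^2$.

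**Theorem 2.** *Let $\mu_0=1/2$. For all $K,B,T$ and every feasible policy, there is a Bernoulli instance on which the error is at least*
$$\frac14\exp\Big(-\frac{480}{\log K}\min\Big(\frac T{H_T},\frac B{H_B}\Big)\Big).$$

**What the gaps miss.** An instance can be much easier than (2) suggests when some arms beat the baseline. For a level $0<g<\theta_1$ and $a>0$, define
$$D_g(a)=\sum_{j:\,\theta_j\le g}\frac{g+\theta_j^-}{(a+\theta_j^-)^2},\qquad \rho(g)=\sum_{i:\,\theta_i>g}\frac1{D_g(\theta_i)},$$
with $1/0=\infty$. At the top level, set $\rho(\theta_1)=1/\bar H_B$. With $\mathcal G=[B/T,\theta_1)\cup\{\theta_1\}$, let
$$\boxed{\ \Gamma=\min\Big\{\frac T{\bar H_T},\ \ \inf_{g\in\mathcal G}(B+Tg)\rho(g),\ \ \inf_{g\in\mathcal G}B\big(g+\rho(g)\big)\Big\}.\ }\tag{3}$$

Informally, $\rho(g)$ is the error exponent that one unit of budget buys in the search for an arm above level $g$. The second term of (3) reflects that an agent who finds no such arm has only $B+Tg$ to spend. The third reflects that, with probability about $e^{-Bg}$, the arms below level $g$ earn nothing at all.

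**Theorem 3.** *Fix a Bernoulli instance with $\mu_0,\mu_1,\dots,\mu_K\in[1/4,3/4]$. Every feasible policy, even one designed for these means, has error at least $\frac14e^{-CQ\Gamma}$ on some relabeling of the arms.*

For example, suppose all suboptimal arms have gap $\varepsilon$. Then $\Gamma_{2,R}\le B\varepsilon^2/(6K)$ for every baseline, whereas (3) distinguishes three regimes.

| Baseline | Order of $\Gamma$ |
|---|---|
| $\mu_0=\mu_1$ | $\min(T\varepsilon^2/K,\ B\varepsilon/K)$ |
| $\mu_0=\mu_2$ | $\min(T\varepsilon^2/K,\ B\varepsilon/\sqrt K)$ |
| $\mu_0=\mu_2-\varepsilon$ | $\min(T\varepsilon^2/K,\ B\varepsilon)$ |

The middle row describes a test in which only one candidate has any effect. There $\rho(g)=\varepsilon^2/((K-1)g)$, and the factor $\sqrt K$ comes from minimizing $g+\rho(g)$.

## 5 Financed SHAR Algorithm

To attain $\Gamma$, we spend up to half of the horizon earning budget and then run SHAR. Set
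$$\Lambda=\lceil\log_2(K+T/B)\rceil+2,\qquad \ell=\log(2\Lambda),\qquad \mathcal D=\{2^{-k}:0\le k<\Lambda\}.$$
Then $\ell\ge2$, and $\mathcal D$ contains every power of two in $[B/(2T),1]$.

The financing stage has $J=16\Lambda$ epochs of at most $h=\lfloor T/(2J)\rfloor$ pulls each. An epoch on *rung* $k\ge0$ aims to earn at rate $\gamma_k=2^kB/T$ and risks $W_k=\gamma_kh/4$. In such an epoch, the *charge* of a pull is $\gamma_k-X$.

A *trial with target $a$* draws an arm uniformly at random and pulls it until the first $n$ at which
$$Z_n^d:=\sum_{u\le n}(a-d-X_u)\ge\frac{\ell}{4d}\quad\text{for some }d\in\mathcal D.$$
The sum runs over the pulls of this trial. A trial need not end.

> **Algorithm 2 (Financed SHAR).** Set $k=0$ and run $J$ epochs as follows.
>
> 1. For each $a\in\mathcal D$ with $a\ge2\gamma_k$ in turn, start new trials with target $a$ as long as the total charge of this target in this epoch is at most $W_k/\Lambda-2\ell/a$.
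> 2. If the epoch reaches $h$ pulls, stop it at once. It *succeeds*, and $k\leftarrow k+1$.
> 3. If the targets run out first, it *fails*, and $k\leftarrow\max(k-1,0)$.
>
> Then run SHAR with horizon $T/2$ and the remaining regret budget $B'$, split equally across phases.

**Theorem 4 (Main theorem).** *Financed SHAR is feasible. On every instance with rewards in $[0,1]$,*
$$\mathbb P(\phi\ne1)\le\exp\Big(C\Lambda-\frac{\Gamma}{C\Lambda\log\Lambda}\Big).$$
*It also satisfies (2) with $32$ in place of $16$.*

Scaling $B$ and $T$ by a common factor scales $\Gamma$ by that factor and leaves $\Lambda$ unchanged. Suppose some policy has error at most $\delta\le1/16$ on all relabelings of an instance covered by Theorem 3. By Theorems 3 and 4, Financed SHAR has error at most $\delta$ once both budgets are multiplied by $CQ\Lambda^2\log\Lambda$.

The loss in Theorem 4 cannot be reduced to a power of $\log K$, nor to $o(\sqrt\Lambda)$.

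**Theorem 5.** *Let $\mu_0=1/2$ and $T/B=K2^{K+1}$, so that $\Lambda=\Theta(K)$. For every feasible policy, there is a Bernoulli instance on which the error is at least $\frac14\exp(-384\,\Gamma/\sqrt K)$.*

## 6 Conclusion

Arm-wise rationing attains the minimax error exponent under a regret budget, and (3) gives the exponent of individual instances up to logarithmic factors. The exact power of the logarithm between Theorems 3 and 4 remains open, and we have not optimized their constants. Our upper bounds use only that rewards are bounded, so instances with small variance may admit better exponents.

---

# Supplementary Material

We use two standard facts. By Hoeffding's lemma, the surplus $X$ of arm $j$ satisfies $\log\mathbb Ee^{\eta(X-\theta_j)}\le\eta^2/8$ for all real $\eta$. A nonnegative supermartingale with $M_0=1$ satisfies $\mathbb E[M_\sigma;\sigma<\infty]\le1$ for every stopping time $\sigma$, and hence Ville's inequality $\mathbb P(\exists n:M_n\ge x)\le1/x$.

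## A Proof of Theorem 1

**Proposition 1.** *Consider a phase with $t_q\ge1$ and $b_q>0$ in which arm 1 is active, and condition on the past. For $d>0$, let $z=\theta_1-d$ and $p=\exp(-2\min(t_qd^2,b_qd))$. Then $\mathbb P(\hat\theta_1\le z)\le p$, and $\mathbb P(\hat\theta_j\ge z)\le p$ for every active arm $j$ with $\Delta_j\ge2d$.*

*Proof of Theorem 1.* The bound is trivial if $E\le1$. Otherwise $T/(n_qQ)\ge4$ and $B^{(q)}/n_q\ge2$, so $t_q\ge T/(2n_qQ)$ and $b_q\ge B^{(q)}/(2n_q)$. Proposition 1 with $d=\Delta_{k_q}/2$ then has $p\le e^{-E}$.

Suppose arm 1 is eliminated in phase $q$ although $\hat\theta_1>z$. Then at least $n_q/2$ other arms have $\hat\theta_j>z$. At most $k_q-2\le n_q/4$ of them have index below $k_q$, so at least $n_q/4$ have $\Delta_j\ge2d$. By Markov's inequality, this has probability at most $4p$. Arm 1 is therefore eliminated in phase $q$ with probability at most $5p$. Summing over phases gives the first claim, and (2) follows from $n_q\le4k_q$. ∎

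*Proof of Proposition 1.* Fix an arm $j$ and a sign. Let $Y_n=\pm\sum_{u\le n}(X_u-\theta_j)$ and $v=\min(dt_q,b_q)$. The process $\exp(4dY_n-2d^2n)$ is a supermartingale, and it is at least $e^{2dv}$ whenever $Y_n\ge\max(dn,v)$. Hence
$$\mathbb P\big(\exists n:Y_n\ge\max(dn,v)\big)\le p.\tag{4}$$
Let $\sigma$ be the number of pulls of the arm in this phase. If $\sigma<t_q$, then $\sum_{u\le\sigma}X_u<-b_q$.

For arm 1, take the minus sign. The event $\hat\theta_1\le z$ gives $Y_\sigma\ge d\sigma$. If $\sigma=t_q$, this is at least $v$. If $\sigma<t_q$, then $Y_\sigma>b_q$ because $\theta_1\ge0$.

For an arm with $\Delta_j\ge2d$, take the plus sign. The event $\hat\theta_j\ge z$ again gives $Y_\sigma\ge d\sigma$, which is at least $v$ if $\sigma=t_q$. If $\sigma<t_q$, then $b_q<-\sigma\hat\theta_j\le-\sigma z\le d\sigma$.

In all cases the event in (4) occurs. ∎

## B Proof of the Main Theorem

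Let $V$ be the sum of $W_k$ over the successful epochs, where $k$ is the rung on which each was run.

**Proposition 2.** *The regret never exceeds $B/8$ during the financing stage, and $B'\ge7B/8+V$.*

**Proposition 3.** *Suppose $T\ge2J$ and $\Gamma\le2B\theta_1$. Given the past, an epoch on a rung with $\gamma_k<\theta_1/8$ fails with probability at most $p_0=\exp(1-c\Gamma/(\Lambda^2\ell))$.*

*Proof of Theorem 4.* The financing stage uses at most $Jh\le T/2$ pulls. Feasibility and the last claim then follow from Proposition 2 and Theorem 1. If $T<2J$, then $\Gamma\le T<32\Lambda$ and the main bound is trivial. Assume $T\ge2J$.

By (2), SHAR errs with conditional probability at most $5Qe^{-c\Gamma/Q}$ whenever
$$B'/\bar H_B\ge\Gamma/1024.\tag{5}$$

Suppose first that $\theta_1\le8B/T$ or $\theta_1\le1/\bar H_B$. Taking $g=\theta_1$ in (3) gives $\Gamma\le9B/\bar H_B$, so (5) holds surely.

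Otherwise, the same choice gives $\Gamma\le2B\theta_1$. Let $k^*$ be the least $k$ with $\gamma_k\ge\theta_1/8$, so that $1\le k^*\le\Lambda$. Let $F$ count the failures on rungs below $k^*$. By Proposition 3 and a union bound over sets of $2\Lambda$ epochs,
$$\mathbb P(F\ge2\Lambda)\le2^Jp_0^{2\Lambda}\le\exp\big(C\Lambda-c\Gamma/(\Lambda\ell)\big).$$

Now suppose $F<2\Lambda$, and let $U$ be the number of successes. At most $U$ failures occur on positive rungs, and at most $F$ on rung $0$. Thus $J\le2U+F$ and $U\ge7\Lambda$.

Each success on a rung at most $k^*-2$ raises $\min(k,k^*-1)$ by one. Only the failures counted by $F$ can lower this quantity. There are therefore at most $k^*-1+F\le3\Lambda$ such successes.

At least $4\Lambda$ successes thus occur on rungs $k\ge k^*-1$, where $W_k\ge\theta_1h/64$. Since $h\ge T/(64\Lambda)$, we get $V\ge T\theta_1/1024$. Hence $B'\ge(B+T\theta_1)/1024$, and (5) follows from (3) with $g=\theta_1$. Adding the two failure probabilities and using $Q\le\Lambda$ completes the proof. ∎

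### B.1 Proof of the propositions

*Proof of Proposition 2.* Consider a trial with target $a\ge2\gamma_k$. We have $a/2\in\mathcal D$, and the charge after $n$ pulls is at most $Z_n^{a/2}$. It therefore never exceeds $\ell/(2a)+2\le2\ell/a$. By step 1, the charge of each target stays at most $W_k/\Lambda$, and that of the epoch stays at most $W_k$.

Regret equals charge minus $\gamma_k$ times the number of pulls. So the regret rises by at most $W_k$ at any time in an epoch. A success lowers it by at least $\gamma_kh-W_k=W_{k+1}+W_k$. By induction, if the rung is $k$ after $i$ epochs, then
$$\mathcal R\le iW_0-(W_1+\dots+W_k)-V_i,$$
where $V_i$ is the part of $V$ collected so far. During the next epoch the regret is thus at most $(i+1)W_0$. Both claims follow from $JW_0\le B/8$. ∎

Proposition 3 rests on the following lemma, proved in Section D. Let $m(a)=|\{i:\theta_i\ge a\}|$.

**Lemma 1.** *Suppose $8\gamma_k\le g<\theta_1$. Let $a\in\mathcal D\cap[g/2,\theta_1]$ and*
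$$s_a=\frac1{640\,\ell}\min\Big(g,\frac{m(a)}{D_g(a)}\Big).$$
*The total charge $A$ of an uninterrupted trial with target $a$ on rung $k$ satisfies $\mathbb E[e^{s_aA};\text{ the trial ends}]\le1$.*

*Proof of Proposition 3.* Write $\gamma=\gamma_k$ and take $g=\max(8\gamma,\Gamma/(4B))$, which lies in $[B/T,\theta_1)$. If $g=8\gamma$, the second term of (3) gives $\rho(g)\ge\Gamma/(B+8T\gamma)$. Otherwise, the third term gives $\rho(g)\ge3\Gamma/(4B)$. Since $B\le T\gamma$, in both cases
$$\min(g,\rho(g))\ge\Gamma/(9T\gamma).\tag{6}$$

Let $\mathcal A=\mathcal D\cap[g/2,\theta_1]$. Every $a\in\mathcal A$ is a target of the epoch. Each arm with $\theta_i>g$ has some $a\in\mathcal A\cap(\theta_i/2,\theta_i]$, and for this $a$ we have $D_g(a)\le4D_g(\theta_i)$. Hence $\sum_{a\in\mathcal A}m(a)/D_g(a)\ge\rho(g)/4$. Also $\sum_{a\in\mathcal A}g/a\le4$. It follows that
$$\sum_{a\in\mathcal A}s_a\ge\frac{\min(g,\rho(g))}{2560\,\ell},\qquad\sum_{a\in\mathcal A}\frac{2\ell s_a}{a}\le1.\tag{7}$$

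Generate an independent sequence of uninterrupted trials for each target. If the epoch fails, then for each $a\in\mathcal A$ some initial segment of its trials, possibly empty, ends with total charge above $W_k/\Lambda-2\ell/a$. By Lemma 1, the running product of $e^{s_aA}\mathbf 1\{\text{the trial ends}\}$ is a supermartingale. Ville's inequality and independence bound the failure probability by
$$\prod_{a\in\mathcal A}\exp\big(-s_a(W_k/\Lambda-2\ell/a)\big).$$
Substitute (6), (7) and $W_k\ge\gamma T/(256\Lambda)$. ∎

## C Proof of the Lower Bounds

We identify a Bernoulli instance with its vector of mean surpluses. A *reference* is any vector $\lambda$ with $\mu_0+\lambda_j\in[0,1]$ for all $j$. It may have ties, or lie entirely below the baseline.

The law of a run on a reference is absolutely continuous with respect to its law on any instance with means in $(0,1)$. A feasible policy therefore obeys both constraints on every reference. If $N_j$ is the expected number of pulls of arm $j$ under $\lambda$, Wald's identity gives
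$$\sum_jN_j\le T,\qquad-\sum_jN_j\lambda_j\le B.\tag{8}$$

The following lemmas are proved in Section D.

**Lemma 2 (Change of measure).** *Let $\Theta$ be a finitely supported random instance with means in $[1/4,3/4]$. Suppose that an independent run on $\lambda$ recommends the best arm of $\Theta$ with probability at most $1/2$. Then on some value of $\Theta$, the error is at least*
$$\tfrac14\exp\Big(-12\sum_jN_j\,\mathbb E(\Theta_j-\lambda_j)^2\Big).$$

**Lemma 3 (Dominant class).** *Split at most $K$ arms into nonempty classes of sizes $n_x$ and weights $z_x>0$. Suppose each interval $(z/2,z]$ contains the weights of at most two classes. Then $\sum_xn_xz_x\le3Q\max_xn_xz_x$.*

**Lemma 4 (Hiding arms).** *Consider disjoint sets of $m\ge1$ guest arms and $n\ge1$ host arms. For each guest $i$, let $u_i$ bound the diameter of the set formed by $\theta_i$ and the host values. On these $m+n$ positions there are a fixed vector $y$, whose entries are host values, and a random rearrangement $\Theta$ of the original values, such that*
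$$\mathbb E(\Theta_j-y_j)^2\le\frac{32}n\sum_iu_i^2\quad\text{for every position }j.$$
*Moreover, each guest lands on any given position with probability at most $1/2$.*

### C.1 Proof of Theorem 3

We bound the error in terms of each quantity in (3). Whenever we apply Lemma 4, we set $\Theta_j=y_j=\theta_j$ on the positions not involved. Arm 1 is always a guest, so the hypothesis of Lemma 2 holds for every reference.

*Step 1: the horizon term.* Split the suboptimal arms into dyadic classes $\Delta_j\in[x,2x)$. By Lemma 3, some class has size $n$ with $\bar H_T\le3Qn/x^2$. Apply Lemma 4 with this class as hosts, arm 1 as the only guest, and $u_1=2x$. Then $\mathbb E(\Theta_j-y_j)^2\le128x^2/n\le384Q/\bar H_T$. Lemma 2 with $\lambda=y$, together with (8), gives error at least $\frac14\exp(-CQT/\bar H_T)$.

*Step 2: hiding the arms above a level.* Fix $g\in\mathcal G$ with $\rho(g)<\infty$, and put $\kappa=1728\,Q\rho(g)$. We construct $y$ and $\Theta$ such that
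$$y_j\le g\quad\text{and}\quad\mathbb E(\Theta_j-y_j)^2\le\kappa\,(g+y_j^-)\quad\text{for all }j.\tag{9}$$

If $g=\theta_1$, repeat the construction of Step 1 with a class satisfying $\bar H_B\le3Qn/x$. On the positions involved, $g+y_j^-\ge\theta_1-y_j\ge x$ and $128x^2/n\le\kappa x$. This gives (9).

If $g<\theta_1$, split the arms with $\theta_j\le g$ into dyadic classes $g+\theta_j^-\in[x,2x)$, of sizes $n_x$. For an arm with $\theta_i>g$ and an arm $j$ in class $x$, we have $\theta_i+\theta_j^-\ge\max(\theta_i,x)$. Hence
$$D_g(\theta_i)\le2\sum_xn_x\frac{x}{\max(\theta_i,x)^2}.$$
The weights in this sum double with $x$ on the range $x\le\theta_i$ and halve on the range $x>\theta_i$. By Lemma 3, some class $x$ satisfies $D_g(\theta_i)\le6Qn_xx/\max(\theta_i,x)^2$. Make arm $i$ a guest of this class.

The host values of class $x$ lie in $(-2x,g]$, so we may take $u_i=3\max(\theta_i,x)$. Then $u_i^2/n_x\le54Qx/D_g(\theta_i)$. Apply Lemma 4 to each class that has guests. On its positions,
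$$\mathbb E(\Theta_j-y_j)^2\le32\cdot54\,Qx\,\rho(g)=\kappa x\le\kappa(g+y_j^-).$$
This gives (9).

*Step 3: the financing term.* Take $\lambda=y$. Since $y_j\le g$, we have $g+y_j^-\le2g-y_j$. By (8) and (9),
$$\sum_jN_j\mathbb E(\Theta_j-\lambda_j)^2\le\kappa(B+2Tg).$$

*Step 4: the ruin term.* Take $\lambda_j=\min(y_j,-g/2)$. This is a reference because $g\le1/2$ and $\mu_0\ge1/4$. By (8), $\sum_jN_j|\lambda_j|\le B$. Moreover, $g+y_j^-\le3|\lambda_j|$ and $(y_j-\lambda_j)^2\le(3g/2)^2\le\frac92g|\lambda_j|$. Using (9) and $(u+v)^2\le2u^2+2v^2$,
$$\sum_jN_j\mathbb E(\Theta_j-\lambda_j)^2\le B(6\kappa+9g).$$

Apply Lemma 2 in Steps 3 and 4 and optimize over $g$. Together with Step 1, this proves the theorem. ∎

### C.2 Proof of Theorems 2 and 5

For a reference $\lambda$, let $\mathcal U=\{j:\mathbb P_\lambda(\phi=j)\le1/2\}$. This set omits at most one arm.

*Proof of Theorem 2.* Let $\varepsilon=1/(4K)$, $d_j=\varepsilon\max\big(j,(j\sqrt K)^{1/2}\big)$ and $\lambda_j=-d_j$. Form $\theta^{(j)}$ by raising coordinate $j$ of $\lambda$ to $0$. Its ordered gaps satisfy $\Delta_k\ge d_{k-1}\ge d_k/2$, so
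$$H_T\le\frac4{\varepsilon^2\sqrt K},\qquad H_B\le\frac2\varepsilon.$$
Summing over $j\le\sqrt K$ gives $\sum_jd_j^{-2}\ge\log K/(2\varepsilon^2\sqrt K)$. Since $d_j\le\varepsilon\max(j,\sqrt K)$, comparison with an integral gives $\sum_jd_j^{-1}\ge\log K/(2\varepsilon)$. As $d_2\le2d_1$, restricting these sums to $\mathcal U$ loses factors of at most $5$ and $3$. By (8),
$$\min_{j\in\mathcal U}N_jd_j^2\le\frac{\min(10T\varepsilon^2\sqrt K,\ 6B\varepsilon)}{\log K}\le\frac{40}{\log K}\min\Big(\frac T{H_T},\frac B{H_B}\Big).$$
Apply Lemma 2 with $\Theta=\theta^{(j)}$ for a minimizing $j$. ∎

*Proof of Theorem 5.* Let $x_j=2^{-j-1}$ and $\lambda_j=-x_j$. By (8), some $j\in\mathcal U$ has $N_jx_j\le2B/K$. Put $a=x_j$ and raise coordinate $j$ to $+a$. By Lemma 2, the error on this instance is at least $\frac14\exp(-96Ba/K)$. It remains to show $\Gamma\ge Ba/(4\sqrt K)$.

All gaps are at least $a$, so $\bar H_T\le K/a^2$ and $\bar H_B\le K/a$. For $g<a$, summing two geometric series gives
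$$D_g(a)\le\frac{Kg}{a^2}+\sum_{i\ne j}\frac{x_i}{(a+x_i)^2}\le\frac{Kg}{a^2}+\frac2a.$$
Thus $\rho(g)\ge\min(a^2/(2Kg),a/4)$ on all of $\mathcal G$. Since $Ta/K\ge B$, the first two terms of (3) are at least $Ba/4$. By the AM–GM inequality, the third is at least $Ba/(4\sqrt K)$. ∎

## D Proof of the Helper Lemmas

*Proof of Lemma 1.* Write $s=s_a$ and $\gamma=\gamma_k$, and note that $\gamma+s/4\le g/4$. Condition on the trial drawing arm $j$. Let $\sigma$ be its length, $A_n=\sum_{u\le n}(\gamma-X_u)$, and $\psi_j=\mathbb E[e^{sA_\sigma};\sigma<\infty]$. We must show $\sum_j\psi_j\le K$.

*Case $\theta_j\ge a$.* For $d\in\mathcal D$, an increment $\xi$ of $sA_n+4dZ_n^d$ satisfies
$$\log\mathbb Ee^\xi\le s(\gamma-\theta_j)-4d^2+\frac{(s+4d)^2}8\le s\Big(\gamma-\theta_j+\frac s4\Big)\le0.$$
Hence $\mathbb E[e^{sA_\sigma+4dZ_\sigma^d};\sigma<\infty]\le1$. When the trial ends, $\sum_de^{4dZ_\sigma^d}\ge e^\ell$. Therefore $\psi_j\le\Lambda e^{-\ell}=1/2$.

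*Case $g/4<\theta_j<a$.* Here $s(\gamma-\theta_j)+s^2/8\le0$. So $e^{sA_n}$ is a supermartingale and $\psi_j\le1$.

*Case $\theta_j\le g/4$.* Put $w=g+\theta_j^-$ and $x=a-\theta_j$. Then $x\ge(a+\theta_j^-)/2$ and $x/2\in[B/T,1]$. Choose $d\in\mathcal D\cap(x/4,x/2]$ and set $\eta=2sw/d$. Using $d\ge(a+\theta_j^-)/8$, $w\le2(a+\theta_j^-)$ and $a\ge g/2$,
$$\frac{5\ell\eta}{4d}\le\frac{160\,s\ell w}{(a+\theta_j^-)^2}\le\frac{640\,s\ell}{g}\le1.\tag{10}$$
In particular, $\eta\le4d$. An increment $\xi$ of $sA_n-\eta Z_n^d$ therefore satisfies
$$\log\mathbb Ee^\xi\le s(\gamma-\theta_j)-\eta(x-d)+\frac{s^2+\eta^2}8\le sw-\frac{\eta d}2=0.$$
The increments of $Z^d$ are at most $2$, so $Z_\sigma^d\le\ell/(4d)+2\le5\ell/(4d)$. Optional stopping, (10) and the inequality $e^v\le1+2v$ on $[0,1]$ give
$$\psi_j\le e^{5\ell\eta/(4d)}\le1+320\,s\ell\,\frac{g+\theta_j^-}{(a+\theta_j^-)^2}.$$

Summing over the three cases, $\sum_j\psi_j\le K-m(a)/2+320\,s\ell D_g(a)\le K$. ∎

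*Proof of Lemma 2.* Compare two laws of the pair formed by $\Theta$ and the run. In the first, the run is on $\lambda$ and is independent of $\Theta$. In the second, the run is on $\Theta$. By the chain rule for bandit histories (Kaufmann et al. 2016), their relative entropy is
$$\sum_jN_j\,\mathbb E\,\mathrm{kl}(\mu_0+\lambda_j,\mu_0+\Theta_j)\le6\sum_jN_j\,\mathbb E(\Theta_j-\lambda_j)^2,$$
where we used $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$.

The event that $\phi$ is not the best arm of $\Theta$ has probability at least $1/2$ under the first law. Under the second, its probability $\delta$ is the average error. By data processing, the relative entropy is at least $\frac12\log(1/\delta)-\log2$. Rearranging gives the claim. ∎

*Proof of Lemma 3.* Let $z^*$ be the largest weight. Classes of weight at most $z^*/K$ contribute at most $z^*\le\max_xn_xz_x$ in total. There are at most $2Q$ other classes. ∎

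*Proof of Lemma 4.* Sort the host values as $v_1\le\dots\le v_n$ and let $x=v_n-v_1$. As in the rising sun lemma, let $p$ be the smallest maximizer of $v_p-2xp/n$. Comparing $p$ with $1$ and with $p+k$ gives
$$p-1\le n/2,\qquad v_{p+k}-v_p\le2xk/n\quad(0\le k\le n-p).\tag{11}$$
Let $y$ equal $\theta$ on the hosts and $v_p$ on the guests.

Let $P_0$ consist of the guest positions and host $p$. Cut the hosts $p+1,p+2,\dots$ into consecutive blocks $P_1,\dots,P_L$ with $|P_r|=2^rm$, taking $L\ge0$ as large as possible. By maximality and (11), $n/2\le n-p+1\le2^{L+2}m$. Hence $|P_L|\ge\max(2,n/8)$.

For each $0\le r\le L$, choose a uniformly random $m$-subset $I_r\subseteq P_r$. Obtain $\Theta$ from $y$ as follows. For $r<L$, put the $y$-values of $I_{r+1}$ on the positions $I_r$. Put the guest values on $I_L$ in uniformly random order. This removes $m$ copies of $v_p$ and inserts the guest values, so $\Theta$ is a rearrangement of the original values.

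Each guest is uniform on $P_L$. This proves the last claim and gives $\mathbb E(\Theta_j-y_j)^2\le\frac8n\sum_iu_i^2$ for $j\in P_L$.

A position $j\in P_r$ with $r<L$ changes with probability at most $2^{-r}$. By (11), it changes by at most $2^{r+3}mx/n$. Since $2^{r+1}m\le n$ and $x\le u_i$ for every guest,
$$\mathbb E(\Theta_j-y_j)^2\le\frac{64\cdot2^rm^2x^2}{n^2}\le\frac{32\,mx^2}n\le\frac{32}n\sum_iu_i^2.$$
All other positions are unchanged. ∎
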